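# A quasi-polynomial duality between multi-term inequalities and Boolean logical patterns for completely labeled data

Claude

*Autonomous unpublished manuscript*

**Abstract** Yan and Ryoo tighten the 0–1 multilinear program for LAD pattern generation with multi-term inequalities obtained from stars of oppositely labeled neighbors. A valid inequality with many terms and a small right-hand side shows that many patterns are needed. We prove a converse when all $2^n$ Boolean observations are labeled and both classes are counted. Fix $\varepsilon>0$ and let $r\ge(1+\varepsilon)\log_2 n$. If the longest valid unit-coefficient inequalities with right-hand side $r$ for the two classes have $K$ terms in total, then $2^{O(\log^6K\log^2n)}$ patterns cover the data, and they can be arranged in a decision tree. No quasi-polynomial bound holds for $r=o(\log n/\log\log n)$, nor for partially labeled data with $r\le n^{1-\varepsilon}$. We also identify what neighbors alone measure on completely labeled data. The length of the longest inequality they certify is quasi-polynomially equivalent to the least number of terms in a linear combination of products of literals that represents the labeling exactly.

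**Keywords** Logical analysis of data · Pattern · 0–1 multilinear programming · Valid inequalities · Star · Sensitivity · Decision tree

## 1 Introduction

Logical Analysis of Data (LAD) explains two classes of observations by conjunctions of attributes [2]. Let $S^+,S^-\subseteq\{0,1\}^n$ be disjoint and nonempty, with $n\ge2$. The *literals* are the attributes $a_j$ and their negations $1-a_j$. A *term* is a product of literals on distinct attributes, and we identify it with the subcube on which it equals 1. A $+$ *pattern* is a term that misses $S^-$, and a $-$ *pattern* is a term that misses $S^+$.

Let $\theta^\bullet$ be the least number of $\bullet$ patterns covering $S^\bullet$, for $\bullet\in\{+,-\}$. Then $\theta:=\theta^++\theta^-$ is the size of a smallest LAD model of the data.

Let $x_\ell$ indicate that literal $\ell$ is used, and let $J_A$ be the set of literals violated by observation $A$. A $+$ pattern of maximum coverage is found by the 0–1 multilinear program [15]

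$$
\text{(PG)}:\quad \max\Big\{\sum_{A\in S^+}y_A\ \Big|\ y_A=\prod_{\ell\in J_A}(1-x_\ell),\ \ \sum_{\ell\in J_B}x_\ell\ge1\ \ (B\in S^-),\ \ \mathbf x\in\{0,1\}^{2n}\Big\},
$$

and $-$ patterns are found symmetrically. The McCormick relaxation treats the objective one term at a time, through

$$
y_A\le 1-x_\ell,\qquad \ell\in J_A. \tag{1}
$$

Yan and Ryoo [16] join oppositely labeled observations at Hamming distance 1. From stars of the resulting graph they derive stronger inequalities $\sum_{A\in U}y_A\le1-x_\ell$, and they show that longer ones give tighter relaxations. This raises the question of how much of the structure of the data such inequalities can capture.

More generally, the *multi-term inequality*

$$
\sum_{A\in U}y_A\le r,\qquad U\subseteq S^\bullet, \tag{2}
$$

is valid exactly when no $\bullet$ pattern covers more than $r$ members of $U$. For an integer $r\geq 1$, let $\alpha_r^\bullet$ be the largest size of such a set $U$, and let $\alpha_r:=\alpha_r^++\alpha_r^-$. Clearly $\theta\ge\alpha_r/r$. We ask for a converse: if all valid inequalities (2) are short, must the data have a small model?

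Call the data *complete* if $S^+\cup S^-=\{0,1\}^n$. Then $\theta^+$ and $\theta^-$ are the DNF and CNF sizes of a Boolean function $f$. The number $\alpha_1^-$ is the parameter $\mathrm{ess}(f)$ studied by Čepek, Kučera and Savický [3], and $\alpha_r^-$ is the parameter $\mathrm{ess}_{r+1}(f)$ of Hellerstein and Kletenik [8]. The latter authors showed that CNF size can exceed $\mathrm{ess}(f)$ by a factor $2^{\Theta(n)}$. To our knowledge, the only general converse available has been the one from linear programming duality and sampling, which needs $r$ nearly linear in $n$.

We show that a logarithmic right-hand side suffices for complete data when the two classes are counted together.

- For complete data, fixed $\varepsilon>0$ and $r\ge(1+\varepsilon)\log n$,
$$
\alpha_r/r\ \le\ \theta\ \le\ 2^{O(\log^6\alpha_r\,\log^2n)},
$$
and the upper bound also holds for decision trees (Theorem 3).
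- The requirement on $r$ is optimal up to a factor of order $\log\log n$. For $r=1$, there are complete data with $\alpha_1=n^{O(1)}$ and $\theta=2^{\Omega(n^{1/5})}$ (Theorem 4). Completeness is also needed (Proposition 2).
- For complete data, the inequalities certified by neighbors alone characterize, up to a quasi-polynomial, the least number of terms needed to write $f$ as a linear combination (Theorem 1). Together with a volume parameter, they characterize $\theta$ in the same sense (Theorem 2).

The closest earlier upper bound is that of Ehrenfeucht and Haussler [7], who construct a decision tree with $2^{O(\log^2\theta\log n)}$ leaves; see also [10]. Chattopadhyay et al. [5] start instead from a small randomized tree. Both results assume that a small representation exists. We assume only that long valid inequalities do not.

The proofs use Huang's sensitivity theorem [9] and count shattered sets in the manner of Pajor [14], with several symbols per coordinate as in Karpovsky and Milman [11]. Chattopadhyay, Dahiya and Lovett [4] used a related passage from many monomials to restrictions of full degree, for polynomials without negated attributes.

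Section 2 proves the characterizations. Section 3 constructs the datasets that show their limits, and Sect. 4 concludes.

## 2 Main results

Throughout this section the data are complete, and $f$ is the indicator function of $S^+$. Logarithms are to base 2. A subcube is *pure* if $f$ is constant on it, that is, if it is a pattern of either class.

An attribute is *sensitive* at $A$ if flipping it changes the class of $A$. The literal on that attribute which $A$ satisfies is then *forced* at $A$. Every pattern covering $A$ uses each forced literal $\ell$. This is the edge inequality of [16, Lemma 1]:

$$
y_A\le x_\ell. \tag{3}
$$

**Definition 1** Two observations are *separated* if one violates a literal that is forced at the other. If the members of $U\subseteq S^\bullet$ are pairwise separated, we call $\sum_{A\in U}y_A\le1$ a *star inequality*. Let $\sigma^\bullet$ be the largest size of such a set, and let $\sigma:=\sigma^++\sigma^-$.

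Adding (1) and (3) gives $y_A+y_B\le1$ for a separated pair in one class. Hence star inequalities are valid, and $2\le\sigma\le\alpha_1\le\alpha_r$.

The leaves of a star, or of a set of stars as in [16, Theorem 3], are pairwise separated. Definition 1 is broader, since it lets an observation use different edges against different partners. It is the non-clashing condition of Kuzmin and Warmuth [12], applied to the sets of sensitive attributes.

**Definition 2** We use three further parameters.

- $\tau$ is the least number of terms of which $f$ is a real linear combination.
- $L$ is the least number of leaves of a decision tree for $f$ that queries single attributes.
- $\kappa$ is the least integer such that every subcube can be made pure by fixing at most $\kappa$ more attributes.

Thus $2^{-\kappa}$ is the worst relative coverage of a best pattern, of either class, when the data are restricted to a subcube.

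We recall two results. The *sensitivity* $s(g)$ of a Boolean function $g$ is the largest number of sensitive attributes at one point, and $\deg g$ is the degree of its real multilinear polynomial.

**Proposition 1** (Huang [9]; Nisan and Szegedy [13]) *Every Boolean function $g$ satisfies $\sqrt{\deg g}\le s(g)\le2(\deg g)^2$.*

We also need two counting facts.

**Lemma 1** *(a) Finite sets $F_1,\dots,F_m$, with $m\ge2$, satisfy*

$$
\min_i|F_i|\le\Big(1-\frac1m\Big)\Big(\Big|\bigcup_iF_i\Big|+\Big|\bigcap_iF_i\Big|\Big).
$$

*(b) In a binary tree of depth at most $n$, mark one of the two edges below each internal node. At most $(n+1)^h$ leaves are reached through at most $h$ marked edges.*

*Proof* (a) An element of the intersection contributes $m\le2(m-1)$ to $\sum_i|F_i|$. Every other element of the union contributes at most $m-1$.

(b) A leaf is determined by the set of depths of the marked edges on its path. □

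### 2.1 Long star inequalities from shattered blocks

For a subcube $C$ with set $I$ of free attributes, let

$$
\delta(C):=\sum_{A\in C}(-1)^{\sum_{j\in I}A_j}f(A).
$$

Call $C$ *full* if $I\neq\emptyset$ and $\delta(C)\ne0$. The restriction of $f$ to a full subcube has degree $|I|$.

Consider pairwise disjoint nonempty sets $V_1,\dots,V_d$ of attributes, called *blocks*. A *choice* treats each block $V_i$ in one of two ways. It either leaves the block *open*, or selects one of the $2|V_i|$ literals on its attributes.

**Definition 3** A family of blocks, consisting of attributes free in a subcube $D$, is *shattered in* $D$ if the following holds. For every choice with at least one open block, there is a full subcube $C\subseteq D$ that satisfies all selected literals, has exactly one free attribute in each open block, and has no other free attribute.

**Lemma 2** *If $d$ blocks, each of size at most $k$, are shattered in $\{0,1\}^n$, then*

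$$
d\le128\,k^2\ln^2(\sigma+1).
$$

*Proof* Assume $d\ge1$. Make a random choice, independently over the blocks. Leave a block open with probability $1/2$, and otherwise select one of its literals uniformly. Call the choice *good* if at least $d/2$ blocks are open. This has probability at least $1/2$.

For each good choice $c$, apply Proposition 1 to its full subcube. We obtain an observation $A_c$ that satisfies the selected literals and has sensitive attributes in at least $\sqrt{d/2}$ distinct blocks.

Fix $c$, and fix one literal forced at $A_c$ in each of these blocks. An independent choice $c'$ selects the negation of each such literal with probability at least $1/(4k)$, independently over the blocks. If this happens at least once and $c'$ is good, then $A_c$ and $A_{c'}$ are separated. Hence two independent choices, conditioned on being good, give a pair that is not separated with probability at most $2p$, where

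$$
p:=\exp\big(-\sqrt{d/2}/(4k)\big).
$$

Draw $\sigma+1$ independent good choices. Their observations cannot be pairwise separated, since splitting them by class would contradict the definition of $\sigma$. The union bound therefore gives $(\sigma+1)\sigma p\ge1$, and the claim follows. □

### 2.2 Star inequalities and the number of terms

**Theorem 1** *For complete data,*

$$
\log\tau=O(\log^2\sigma\,\log^2n)\qquad\text{and}\qquad\log\sigma=O(\log^2(2\tau)\,\log^2n).
$$

*Proof* We prove the two bounds in turn.

*The bound on $\tau$.* Let $g$ be a real function of some of the attributes. For one of these attributes, $a_j$, let $g_0$ and $g_1$ be the two restrictions, and let $g_\Delta:=g_1-g_0$. Operations of these three kinds on different attributes commute.

Call a set $R$ of attributes *rich for* $g$ if every way of applying one of the three operations to each attribute of $R$ leaves a function that is not identically zero. Let $\Phi(g)$ count the rich sets. Then $\Phi(g)=0$ exactly when $g\equiv0$.

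A set rich for one of $g_0,g_1,g_\Delta$ is rich for $g$. If $R$ is rich for all three, then $R\cup\{j\}$ is also rich for $g$. So each of the three functions has at most $\Phi(g)$ rich sets. By Lemma 1(a), one of them has at most $\frac23\Phi(g)$.

Any two of the three functions determine $g$:

$$
g=(1-a_j)g_0+a_jg_1=g_0+a_jg_\Delta=g_1-(1-a_j)g_\Delta.
$$

Use an identity that contains the function with the fewest rich sets, and mark the edge leading to that function. Starting from $f$ and eliminating all attributes gives a binary tree of depth $n$. Each leaf carrying a nonzero constant contributes one term to a representation of $f$. Its path has at most $\log_{3/2}\Phi(f)$ marked edges.

Let $d$ be the largest size of a set rich for $f$. Then $\Phi(f)\le(n+1)^d$, and Lemma 1(b) gives

$$
\log\tau\le2d\log^2(n+1).
$$

The singletons of a rich set form a shattered family: apply $\Delta$ to the open attributes, and fix the attributes outside the set at a point where the result is nonzero. Lemma 2 with $k=1$ now gives $d=O(\log^2\sigma)$.

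*The bound on $\sigma$.* We first use the packing argument of Alon et al. [1]. A set $\Lambda$ of literals on distinct attributes is *traced* by $U$ if, for every $\Lambda'\subseteq\Lambda$, some member of $U$ has all literals of $\Lambda'$ forced and violates all literals of $\Lambda\setminus\Lambda'$. Let $\Psi(U)$ count the traced sets. It is at least 1 when $U\neq\emptyset$.

Suppose that $U$ is pairwise separated and $|U|\ge2$. Form at least $|U|/3$ disjoint pairs. Some literal $\ell$ separates at least $|U|/(6n)$ of these pairs. Let $U_1$ consist of the members at which $\ell$ is forced, and $U_0$ of those that violate $\ell$. Both sets have size at least $|U|/(6n)$.

The attribute of $\ell$ is constant on each of $U_0,U_1$, so the sets they trace avoid it. If both trace $\Lambda$, then $U$ also traces $\Lambda\cup\{\ell\}$. Hence $\Psi(U)\ge\Psi(U_0)+\Psi(U_1)$. By induction, $|U|\ge(6n)^t$ implies $\Psi(U)\ge2^t$ for every integer $t\ge0$.

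Take a pairwise separated $U$ with $|U|\ge\sigma/2$, and let $\Lambda$ be a largest traced set, of size $d$. Since $\Psi(U)\le(2n+1)^d$,

$$
\log\sigma=O\big((d+1)\log^2n\big). \tag{4}
$$

Declare each literal of $\Lambda$ false, true or free, independently and with equal probabilities. Choose $A\in U$ that violates the false literals and has the others forced. Let $C$ be the subcube through $A$ whose free attributes are those of the free literals. All of these attributes are sensitive at $A$. By Markov's inequality applied to $d-\dim C$, we have $\dim C\ge d/6$ with probability at least $1/5$.

Fix a representation of $f$ with $\tau$ terms, and let $w:=\lceil\log_{3/2}(6\tau)\rceil$. A term that involves at least $w$ attributes of $\Lambda$ is nonzero somewhere on $C$ with probability at most $(2/3)^w$. So all such terms vanish on $C$ with probability at least $5/6$.

For some outcome both events occur. Then $f|_C$ has sensitivity at least $d/6$ and degree less than $w$. Proposition 1 gives $d\le12w^2$, and (4) completes the proof. □

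### 2.3 Star inequalities and the number of patterns

The terms in Theorem 1 need not be patterns, since they may cancel. To obtain patterns, we replace single attributes by the blocks supplied by the definition of $\kappa$.

**Theorem 2** *For complete data,*

$$
\max\{\sigma,2^\kappa\}\ \le\ \theta\ \le\ L\ \le\ 2^{O(\kappa^4\log^2\sigma\,\log^2n)}.
$$

*Proof* Validity of star inequalities gives $\sigma\le\theta$. In any subcube, one of the $\theta$ patterns of a smallest model covers at least a fraction $1/\theta$ of the points, so $2^\kappa\le\theta$. The leaves of a decision tree are patterns, so $\theta\le L$.

For the last inequality, let $\mathcal F(D)$ be the set of families of blocks, each block of size at most $\kappa$, such that

1. the family is shattered in $D$; and
2. for every choice with no open block, the part of $D$ that satisfies the selected literals is not pure.

If $D$ is pure, then $\mathcal F(D)$ is empty. Otherwise it contains the empty family. Also, $D'\subseteq D$ implies $\mathcal F(D')\subseteq\mathcal F(D)$. Write $D_\ell$ for the part of $D$ that satisfies literal $\ell$.

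*Claim.* If $D$ is not pure, then some literal $\ell$ on an attribute free in $D$ satisfies

$$
|\mathcal F(D_\ell)|\le\Big(1-\frac1{2\kappa}\Big)|\mathcal F(D)|. \tag{5}
$$

To prove this, take a pure subcube $P\subseteq D$ obtained by fixing a set $V$ of free attributes, where $1\le|V|\le\kappa$. Suppose that a family $\mathcal V$ belongs to $\mathcal F(D_\ell)$ for all $2|V|$ literals $\ell$ on $V$. Each attribute of $V$ is fixed in one of these subcubes, so the blocks of $\mathcal V$ avoid $V$.

We show that $\mathcal V\cup\{V\}\in\mathcal F(D)$. Fix a choice $c$ on $\mathcal V$, and consider the two ways of extending it to $V$.

*Case 1 (a literal $\ell$ is selected on $V$).* The required property follows from $\mathcal V\in\mathcal F(D_\ell)$.

*Case 2 ($V$ is open).* If $c$ has an open block, let $C_0\subseteq D$ be a full subcube for $c$. Otherwise, use property 2 to choose a single point $C_0$ of $D$ that satisfies the literals of $c$ and has the class opposite to that of $P$.

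The attributes of $V$ are fixed on $C_0$. Flip those that disagree with $P$, one at a time. This gives parallel subcubes $C_0,\dots,C_t$ of $D$, all satisfying the literals of $c$, with $C_t\subseteq P$.

If $C_0$ is full, then $\delta(C_0)\ne0=\delta(C_t)$. If $C_0$ is a point, then $C_0$ and $C_t$ have different classes. In either case $\delta(C_i)\ne\delta(C_{i+1})$ for some $i$. The union $C_i\cup C_{i+1}$ is a subcube with one more free attribute, which lies in $V$, and

$$
\delta(C_i\cup C_{i+1})=\pm\big(\delta(C_i)-\delta(C_{i+1})\big)\ne0.
$$

This is the full subcube required in Case 2.

The families $\mathcal V\cup\{V\}$ are distinct, and none lies in any of the sets $\mathcal F(D_\ell)$. Therefore

$$
|\mathcal F(D)|\ge\Big|\bigcup_\ell\mathcal F(D_\ell)\Big|+\Big|\bigcap_\ell\mathcal F(D_\ell)\Big|.
$$

Lemma 1(a), with $m=2|V|\le2\kappa$, proves the claim.

Now build a decision tree. At each subcube that is not pure, query the attribute of a literal satisfying (5), and mark the edge on which that literal is true. Let $\Phi:=|\mathcal F(\{0,1\}^n)|$. Every internal node $D$ has $|\mathcal F(D)|\ge1$, so each path has at most $1+2\kappa\ln\Phi$ marked edges.

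By Lemma 2, each family counted by $\Phi$ has at most $d:=\lfloor128\kappa^2\ln^2(\sigma+1)\rfloor$ blocks. Thus $\Phi\le(n+1)^{\kappa d}$. Lemma 1(b) yields

$$
\log L\le\big(1+2\kappa^2d\ln(n+1)\big)\log(n+1)=O(\kappa^4\log^2\sigma\,\log^2n).
$$

□

### 2.4 Valid inequalities with a logarithmic right-hand side

It remains to show that a large $\kappa$ also produces a long valid inequality.

**Theorem 3** *Fix $\varepsilon>0$. For complete data and every integer $r\ge(1+\varepsilon)\log n$,*

$$
\frac{\alpha_r}{r}\ \le\ \theta\ \le\ L\ \le\ 2^{O(\log^6\alpha_r\,\log^2n)},
$$

*where the implied constant depends only on $\varepsilon$.*

*Proof* Let $\gamma:=\varepsilon/(1+\varepsilon)$, so that $n2^{-r}\le2^{-\gamma r}$. Take a subcube $D$ that cannot be made pure by fixing fewer than $\kappa$ attributes. Draw $M:=r\alpha_r+1$ points of $D$, uniformly and independently.

Some pattern contains $r+1$ of the draws. Otherwise no point is drawn more than $r$ times, since single points are patterns. There would then be more than $\alpha_r$ distinct points with at most $r$ in each pattern, which is impossible.

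Draws in a common pattern agree on at least $\kappa$ attributes that are free in $D$. For $r+1$ given draws, this has probability at most $n^\kappa2^{-r\kappa}\le2^{-\gamma r\kappa}$. Hence

$$
1\le\binom M{r+1}2^{-\gamma r\kappa}\le(e\alpha_r)^{2r}\,2^{-\gamma r\kappa},
$$

and so $\kappa\le(2/\gamma)\log(e\alpha_r)$. Substitute this bound and $\sigma\le\alpha_r$ into Theorem 2. □

**Corollary 1** *A family of complete datasets has LAD models of size $2^{(\log n)^{O(1)}}$ if and only if, in both classes, all valid inequalities (2) with $r=\lceil2\log n\rceil$ have $2^{(\log n)^{O(1)}}$ terms.*

**Remark 1** The bound on $L$ cannot be made polynomial in $\alpha_r$. Jukna et al. [10] give functions with $L=2^{\Omega(\log^2\theta)}$, while $\alpha_r\le r\theta$ always holds.

## 3 Illustrative examples: strength and limits of main results

We first show that the volume parameter in Theorem 2 cannot replace the stars.

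**Example 1** Let $n=2m$ and $f=a_1a_2\vee a_3a_4\vee\dots\vee a_{2m-1}a_{2m}$. In a subcube that is not pure, one of these products can still be made true, so $\kappa\le2$.

Let $U$ consist of the $2^m$ negative observations with exactly one 1 in each pair. Every zero attribute of such an observation is sensitive, so the members of $U$ are pairwise separated. The star inequality $\sum_{A\in U}y_A\le1$ shows that $2^m$ negative patterns are needed.

The next construction shows that the stars cannot replace the volume parameter either, and that small right-hand sides do not help. It is a higher-order version of the sink function of Chattopadhyay, Mande and Sherif [6].

**Theorem 4** *Let $r\ge1$, and suppose that $s:=\lfloor n^{1/(3r+2)}/2\rfloor\ge2r+2$. There is a complete dataset on $n$ attributes with*

$$
\alpha_r\le2n^{4r+3}\qquad\text{and}\qquad\theta\ge2^{s/(2r+2)-1}.
$$

*Proof* A *sign vector* is an element of $\{-1,0,1\}^s$, and its *size* is the size of its support. Write $e_v$ for the unit vectors, and let $M_j:=(2s)^{j-1}$.

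Introduce a literal $(u,t)$ for every sign vector $u$ of size $2r+2$ and every $t\in\{1,\dots,2M_{r+1}\}$, with $(-u,t)$ as its negation. This uses at most $(2s)^{3r+2}\le n$ attributes. The remaining attributes do not affect the labels.

Say that $(u,t)$ *serves* an index $v\in\{1,\dots,s\}$ if $u_v=1$. An observation is positive if, for every $v$, it satisfies a literal that serves $v$.

*The number of patterns.* The negative class is the union of $s$ subcubes, one for each $v$, so $\alpha_r^-\le rs\le n$. Each of these subcubes fixes at least $4s$ attributes. Hence at least half of all observations are positive.

A term is a $+$ pattern exactly when its literals serve all $s$ indices. It then has at least $s/(2r+2)$ literals. Comparing volumes gives the bound on $\theta$.

*The length of valid inequalities.* Let $U\subseteq S^+$ have at most $r$ members in each $+$ pattern. For a sign vector $w$, let $\Gamma(w)$ be the set of literals $(u,t)$ such that $u$ agrees with $w$ on the support of $w$.

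Call a vector $w$ of size $r+1$ *weak for* $A$ if $A$ satisfies fewer than $M_{r+1}$ literals of $\Gamma(w)$. Two weak vectors $w,w'$ cannot have disjoint supports. If they did, then for each of the $2M_{r+1}$ values of $t$, the observation would satisfy either $(w-w',t)\in\Gamma(w)$ or its negation, which lies in $\Gamma(w')$.

So each $A\in U$ has a set $E_A$ of $r+1$ indices that meets the support of every weak vector. For each $v\in E_A$, record a literal that $A$ satisfies and that serves $v$. There is a subset $U'\subseteq U$ whose members share the same set $E$ and the same recorded literals, with

$$
|U'|\ge|U|/(2ns)^{r+1}. \tag{6}
$$

Suppose that $|U'|>2r(4ns)^r+r$. For $j=r+1,r,\dots,1$, we find $r+2-j$ distinct members of $U'$ whose set $T$ of commonly satisfied literals obeys

$$
|T\cap\Gamma(w)|\ge M_j\quad\text{for every $w$ of size $j$ with support outside $E$.} \tag{7}
$$

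For $j=r+1$, any member will do.

Assume (7) for some $j\ge2$. Let $w$ have size $j-1$ and support outside $E$. Call $B\in U'$ *bad for* $w$ if it satisfies fewer than $M_{j-1}$ literals of $T\cap\Gamma(w)$.

For each index $v$ outside $E\cup\operatorname{supp}w$, draw a literal uniformly from $T\cap\Gamma(w-e_v)$. Its negation serves $v$. By (7), a bad $B$ satisfies the drawn literal with probability less than $M_{j-1}/M_j=1/(2s)$. Hence, for some outcome, at least half of the bad members satisfy the negations of all drawn literals.

These negations and the recorded literals serve every index outside $\operatorname{supp}w$. Split this half of the bad members into at most $(2n)^r$ groups, according to satisfied literals that serve the remaining indices. Each group lies in a $+$ pattern, so it has at most $r$ members. Thus at most $2r(2n)^r$ members are bad for $w$.

There are at most $(2s)^r$ vectors $w$. So some member of $U'$ not yet chosen is bad for none of them. Adding it gives (7) for $j-1$.

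At $j=1$ we have $r+1$ members. By (7) with $w=e_v$, their common literals serve every $v\notin E$, and the recorded literals serve $E$. They therefore lie in one $+$ pattern, a contradiction.

It follows that $|U'|\le3r(4ns)^r$. Since $4s\le n$ and $3r\le n$, inequality (6) gives $|U|\le n^{4r+3}$. □

**Remark 2** If $r=o(\log n/\log\log n)$, these datasets have $\log\alpha_r=O(\log^2n)$ and $\log\theta=(\log n)^{\omega(1)}$. So no bound on $\theta$ that is quasi-polynomial in $\alpha_r$ and $n$ holds in this range. For $r=1$, every valid inequality (2) has $O(n^7)$ terms, although $2^{\Omega(n^{1/5})}$ patterns are needed.

Last, we show that Theorem 3 depends on completeness.

**Proposition 2** *Let $n=4m$ and $w:=\lfloor(m-1)/(r+1)\rfloor\ge1$. There is a partially labeled dataset with $\alpha_r\le2r$ and $\theta\ge2^w$.*

*Proof* Split the attributes into two halves of size $2m$. The positive observations are those with $w$ ones in the first half and $m$ ones in the second. The negative observations are those with $m$ ones in the first half and $w$ ones in the second.

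Any $r+1$ positive observations share more than $m$ zeros in the first half. Fixing these zeros gives a $+$ pattern. Hence $\alpha_r^+\le r$, and by symmetry $\alpha_r^-\le r$.

Let $C_1\times C_2$ be a $+$ pattern that covers a positive observation. Either $C_1$ contains no vector of weight $m$, or $C_2$ contains no vector of weight $w$. The weights in a subcube form an interval. So in the first case $C_1$ fixes more than $m$ zeros, and in the second case $C_2$ fixes more than $w$ ones. In either case the pattern covers at most a fraction $2^{-w}$ of $S^+$. □

## 4 Conclusion

On complete data, multi-term inequalities with a logarithmic right-hand side determine the size of a smallest LAD model up to a quasi-polynomial. Those certified by neighboring observations determine, in the same sense, the number of terms in an exact multilinear representation. They can be exponentially too short to certify the number of patterns, but only if some subcube contains no large pattern of either class.

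These results are structural and give no algorithm for finding the inequalities. We do not claim that the exponents are optimal. The least sufficient right-hand side is located only between the orders $\log n/\log\log n$ and $\log n$, and closing this gap remains open.
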